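\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ical}{\mathcal{I}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\kcal}{\mathcal{K}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Combining undirected and bi-directed graph models]{One undirected and one bi-directed graph represent every conditional independence model for categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Undirected and bi-directed graph models are often fitted to the same contingency table, and each has a simple separation criterion. We show that together they can express every system of conditional independencies. For any finite list of statements we construct one undirected and one bi-directed graph, on a larger node set of polynomial size. The strictly positive discrete distributions satisfying the list are exactly the margins of the strictly positive discrete distributions that are Markov for both graphs. We deduce that no algorithm can decide whether an undirected and a bi-directed graph jointly imply the independence of two given variables.
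\end{abstract}
\maketitle

\section{Introduction}

This paper studies the discrete distributions that obey an undirected and a bi-directed graph at the same time. The two kinds of graph describe opposite extremes of conditioning \citep{cw93}. A missing undirected edge is an independence given all the other variables, and a missing bi-directed edge is an independence given none. \citet{lmb09} express discrete bi-directed graph models by zero restrictions on multivariate logistic parameters, in parallel with the log-linear description of undirected graph models. They stress that marginal independence models are most useful in combination with other graphical models.

A combination can say more than either graph shows. For instance, for a table of four binary psychiatric symptoms these authors find two adequate models. The bi-directed 4-chain, with $1\ci 34$ and $4\ci 12$, has deviance $8.61$ on 5 degrees of freedom. The undirected model with $1\ci 34\mid 2$ has deviance $8.4$ on 6. If both hold, then $E\{f(X_1)\mid X_2\}$ and $E\{g(X_3,X_4)\mid X_2\}$ are uncorrelated for all $f,g$. As $X_2$ is binary, this forces $1\ci 2$ or $2\ci 34$. It is natural to ask what two such graphs can express, and whether their joint consequences can be read off by some rule.

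Each kind of statement is well understood on its own. There are finite complete sets of axioms for marginal independencies \citep{gpp91} and for independencies involving all the variables \citep{gp93}. \citet{bkkr23} study the geometry of the combined model for Gaussian variables, and \citet{pena13} gives a separation criterion for a restricted class of graphs with both types of edge. For unrestricted lists of conditional independencies, implication is undecidable \citep{li23a,ky22}, and \citet{li24} proves the same for a pair of directed acyclic graphs. These proofs rely on deterministic relations between variables, which log-linear parameters exclude.

We prove that one undirected and one bi-directed graph, followed by marginalization, reproduce \emph{any} list of conditional independencies. The representation is exact: it adds no equality or inequality constraint, and all tables involved are strictly positive. The closest earlier fact is that $A\ci B\mid C$ holds if and only if $X_A$ is a function of $X_C$ and of an auxiliary variable independent of $(X_B,X_C)$. This is the response function device of \citet{bp94}, and \citet{li23b} uses such a representation to define conditional independence in the first-order theory of independence. Our construction starts from it and also uses the one-time pad of \citet{sh49}. The new difficulty is to place all the statements in a single pair of graphs, without deterministic relations.

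Section~\ref{sec.mod} defines the models and states the representation theorem. The graphs are built in Section~\ref{sec.gra} and the distributions in Section~\ref{sec.ext}. In Section~\ref{sec.und} we deduce that the independencies implied by two graphs cannot be computed, and Section~\ref{sec.dis} contains a short discussion.

\section{Discrete double Markovian models}\label{sec.mod}

Let $X=(X_v,v\in V)$ be a random vector. In the discrete case it takes values in a finite table $\ical_V=\times_{v\in V}\ical_v$. For disjoint sets of nodes, $A\ci B\mid C$ stands for $X_A\ci X_B\mid X_C$. Within such statements we write unions by juxtaposition. We use the usual rules of decomposition, weak union and contraction, which hold on arbitrary state spaces \citep[Section~3.1]{lau96}. In particular they give
\begin{equation}\label{eq.rem}
F\ci F'\mid JK \quad\text{and}\quad K\ci F'J \quad\Longrightarrow\quad F\ci F'\mid J .
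\end{equation}

The vector $X$ is \emph{Markov for an undirected graph} $H$ if $A\ci B\mid C$ whenever $C$ separates $A$ from $B$ in $H$. This holds if its probability function is a product of factors on complete sets of $H$ \citep[Proposition~3.8]{lau96}. It is \emph{Markov for a bi-directed graph} $G$ if $F\ci D$ whenever $F$ and $D$ are disjoint and no edge of $G$ joins them. This is the connected set Markov property, which is equivalent to the global one \citep{ric03}. We borrow the following name from \citet{bkkr23}.

\begin{defn}
Let $G$ be a bi-directed and $H$ an undirected graph on $V$. The \emph{double Markovian model} $\mcal(G,H)$ on a table $\ical_V$ is the set of strictly positive distributions that are Markov for both graphs.
\end{defn}

By Propositions 3 and 5 of \citet{lmb09}, in the numbering of the arXiv version, the model is defined by
\begin{equation}\label{eq.zero}
\boldsymbol\eta^D=\mathbf 0 \ \text{ for $D$ disconnected in $G$},\qquad
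\boldsymbol\theta_L=\mathbf 0 \ \text{ for $L$ incomplete in $H$},
\end{equation}
where $\boldsymbol\eta$ and $\boldsymbol\theta$ are the multivariate logistic and the log-linear parameters.

Now let $Y$ be a finite set, and let $\Sigma$ be a list of statements
$$
A_\sigma\ci B_\sigma\mid C_\sigma,\qquad \sigma=1,\dots,m .
$$
In each statement the three sets are disjoint subsets of $Y$ and the first two are nonempty. Sets from different statements may overlap in any way. We put $T_\sigma=B_\sigma\cup C_\sigma$, and we denote by $\mcal(\Sigma)$ the set of strictly positive distributions on a table $\ical_Y$ that satisfy $\Sigma$.

\begin{theorem}\label{th.rep}
From $\Sigma$ one can construct, in polynomial time, a set $V\supseteq Y$ with $O(m^2|Y|)$ nodes, a bi-directed graph $G$ and an undirected graph $H$ on $V$ with the following properties.
\begin{enumerate}
\item[(i)] If $X_V$, on any state space, is Markov for $G$ and for $H$, then $X_Y$ satisfies $\Sigma$.
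\item[(ii)] Every table $\ical_Y$ extends to a table $\ical_V$ such that marginalization to $Y$ maps $\mcal(G,H)$ onto $\mcal(\Sigma)$.
\end{enumerate}
\end{theorem}

Both graphs are needed. A margin of a bi-directed graph model is again such a model, so $G$ alone cannot represent $1\ci 2\mid 3$. An undirected graph forces $1\ci2$ only if the two nodes lie in different components. It then also forces $1\ci 2\mid 3$, so $H$ alone cannot represent $1\ci2$ in a table of three variables.

\begin{example}\label{ex.one}
Let $H$ have the cliques $125$ and $2345$, and let $G$ lack only the edges $25$ and $35$. Then $1\ci3\mid25$ and $5\ci23$, so \eqref{eq.rem} gives $1\ci3\mid2$. Neither graph implies this statement. Here $X_5$ acts as the residual of $X_1$ given $X_2$.
\end{example}

Example~\ref{ex.one} cannot simply be repeated for each statement of a list. The edges of $H$ introduced for one statement bypass the separators of the others. Moreover, $G$ makes all the non-neighbours of a node \emph{jointly} independent of it, which imposes unwanted constraints.

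\section{Construction of the two graphs}\label{sec.gra}

The idea is to generate all the values at a root node and to send each of them along its own chain of slightly noisy copies. A chain may visit other variables, whose contribution it subtracts and then adds back. The visit creates a separator like the one in Example~\ref{ex.one}. During the visit the value is masked by a uniform pad, so that other separators can cut across the visit without revealing the value.

\subsection{The undirected graph}

The \emph{terminal} nodes are the elements of $Y$ and, for each $\sigma$, new nodes $w_\sigma$, $e_\sigma$ and $z_{\sigma y}$ for $y\in C_\sigma$. Put $Z_\sigma=\{z_{\sigma y}:y\in C_\sigma\}$.

A \emph{detour} is a sequence of new nodes
$$
b^1,\dots,b^{2m},\ c,\ d^1,\dots,d^{2m},\ f,
$$
together with a new node $a$, its \emph{pad}, and a set of terminals, its \emph{key}. For each $\sigma$ we take the detours
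$$
\Delta^1_{\sigma y}\ (y\in C_\sigma)\text{ with key }\{y\},\qquad
\Delta^2_\sigma\text{ with key }Z_\sigma,\qquad
\Delta^3_{\sigma y}\ (y\in A_\sigma)\text{ with key }\{w_\sigma,e_\sigma\}.
$$
Each terminal has a \emph{wire}, a sequence leading to it from a common root $o$. Using further new nodes $e'_\sigma$ and $t^j_y$, the wires are
$$
(o,\Delta^1_{\sigma y},z_{\sigma y}),\qquad (o,\Delta^2_\sigma,w_\sigma),\qquad (o,e'_\sigma,e_\sigma),
$$
$$
(o,\Delta^3_{\sigma_1y},\dots,\Delta^3_{\sigma_ky},t^1_y,\dots,t^{2m}_y,y),
$$
where $\sigma_1<\dots<\sigma_k$ are the indices with $y\in A_\sigma$. The set $V$ consists of the pads and the nodes on the wires. It has $O(m^2|Y|)$ elements.

In a detour, the nodes $b^1$ and $f$ have the pad as their \emph{input}, and the nodes $c$ and $d^1$ have the key as their inputs. Other nodes have no inputs. For each node $n\ne o$ on a wire, join $n$, its predecessor and its inputs into a complete set. The resulting graph is $H$.

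We call $\{b^j,d^j\}$ \emph{gate $j$} of a detour. The nodes strictly between $b^j$ and $d^j$ form its \emph{inside}. The definition of $H$ gives two facts for every $j$. First, the neighbours of the inside lie in the gate or in the key. Second, the only nodes of the detour joined to its key are $b^{2m},c,d^1$, and these lie in the gate or its inside.

\begin{table}[t]
\centering
\caption{\it The sets of nodes attached to statement $\sigma$. The index $\tau$ ranges over all statements for which the detour exists, including $\sigma$.}\label{tab.sets}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}\hline
Set & Nodes\\ \hline
$K^i_\sigma$, $i=1,2,3$ & the nodes $a$ and $c$ of the detours of type $\Delta^i$ belonging to $\sigma$\\
$Q_\sigma$ & gate $\sigma$ of $\Delta^2_\sigma$\\
$N_\sigma$ & $e'_\sigma$, and gate $\sigma$ of $\Delta^3_{\sigma y}$ for $y\in A_\sigma$\\
$P_\sigma$ & for $y\in A_\sigma$: gate $\sigma$ of each $\Delta^1_{\tau y}$, and of each $\Delta^3_{\tau y}$ with $\tau>\sigma$\\
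$S_\sigma$ & for $y\in T_\sigma$: $t^\sigma_y$, and gate $\sigma$ of each $\Delta^1_{\tau y}$\\
$S'_\sigma$ & for $y\in T_\sigma$: $t^{m+\sigma}_y$, and gate $m+\sigma$ of each $\Delta^1_{\tau y}$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab.sets} defines the sets that will be used in separators. They contain no terminals and are pairwise disjoint, also for different $\sigma$. When $\sigma$ is fixed we omit it as a subscript.

\begin{lemma}\label{lem.sep}
For each $\sigma$, in the graph $H$,
\begin{enumerate}
\item[(a)] $K^3\cup P\cup\{w,e\}$ separates $A$ from $T$;
\item[(b)] $K^2\cup Z\cup N$ separates $\{w,e\}$ from $B$;
\item[(c)] $K^1\cup C\cup Q$ separates $Z$ from $B$;
\item[(d)] $S$ separates $T$ from $N\cup Q$, and $S'$ separates $T$ from $K^3\cup P\cup\{w,e\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we give a region that contains the first set, avoids the second, and has all its neighbours in the separator.

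(a) For each $y\in A$, take the nodes on the wire of $y$ after the node $c$ of $\Delta^3_{\sigma y}$, omitting gate $\sigma$ and its inside from every later detour. Add the pads of these later detours and the inside of gate $\sigma$ of each $\Delta^1_{\tau y}$. At $\Delta^3_{\sigma y}$ the region has the neighbours $a,c,w,e$. At a later detour it has only gate $\sigma$ as neighbours, since the nodes joined to the key were omitted. The node $y$ serves as a key only for the $\Delta^1_{\tau y}$, where again the neighbours form gate $\sigma$.

(b) Take $e$, the nodes after $c$ on the wire of $w$, and the inside of gate $\sigma$ of each $\Delta^3_{\sigma y}$. The neighbours are $e'$, those gates, the nodes $a,c$ of $\Delta^2_\sigma$, and its key $Z$.

(c) Take the nodes after $c$ on the wires of $Z$, and the inside of gate $\sigma$ of $\Delta^2_\sigma$. The neighbours are that gate, the nodes $a,c$ of the $\Delta^1_{\sigma y}$, and their keys $y\in C$.

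(d) For each $y\in T$, take the nodes after $t^\sigma_y$ on the wire of $y$, and the inside of gate $\sigma$ of each $\Delta^1_{\tau y}$. The neighbours form $S$. For $S'$ use the index $m+\sigma$ instead.
\end{proof}

\subsection{The bi-directed graph}

The graph $G$ is obtained from the complete graph on $V$ by deleting, for each $\sigma$, all edges between the two sets in each of the following pairs:
\begin{gather}
(K^2,\ T\cup Z\cup N),\qquad (K^1,\ T\cup N\cup Q),\qquad (S,\ N\cup Q),\label{eq.g1}\\
(K^3\cup P,\ \{w,e\}\cup S').\label{eq.g2}
\end{gather}
Both graphs can clearly be computed in polynomial time. The next result is part (i) of Theorem~\ref{th.rep}.

\begin{prop}\label{prop.sound}
If $X_V$ is Markov for $G$ and $H$, then $A_\sigma\ci B_\sigma\mid C_\sigma$ for every $\sigma$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem.sep}(d), $T\ci NQ\mid S$. Since $S\ci NQ$, rule \eqref{eq.rem} gives $T\ci NQ$, and hence
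\begin{equation}\label{eq.s1}
NQ\ci B\mid C.
\end{equation}
Enlarging a separator preserves separation. So (c) and (b) give $Z\ci B\mid K^1CNQ$ and $we\ci B\mid K^2CZN$. By \eqref{eq.g1} and \eqref{eq.rem},
\begin{equation}\label{eq.s2}
Z\ci B\mid CNQ,\qquad we\ci B\mid CZN.
\end{equation}
By (d), $T\ci K^3P\mid weS'$. Contraction with $K^3P\ci weS'$, which holds by \eqref{eq.g2}, yields $K^3P\ci Twe$. Then (a) and \eqref{eq.rem} give $A\ci T\mid we$, so that
\begin{equation}\label{eq.s3}
A\ci B\mid Cwe.
\end{equation}
Starting from \eqref{eq.s1}, apply contraction and decomposition with the three statements in \eqref{eq.s2} and \eqref{eq.s3} in turn. We obtain $ZN\ci B\mid C$, then $we\ci B\mid C$, and finally $A\ci B\mid C$.
\end{proof}

\section{Extension of a distribution}\label{sec.ext}

Fix a table $\ical_Y$ and identify each $\ical_y$ with a cyclic group. The terminal $z_{\sigma y}$ takes values in $\ical_y$, and $w_\sigma$ takes values in $\ical_{C_\sigma}$. The terminal $e_\sigma$ takes values in the group of all functions from $\ical_{C_\sigma}$ to $\ical_{A_\sigma}$. Every other node on a wire, and every pad, takes values in the group of the terminal of its wire, except that $o$ takes values in the product of the groups of all terminals. This defines $\ical_V$. If some $C_\sigma$ is empty, a few variables have a single level; an independent fair coin may be attached to each without affecting any statement.

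On a finite abelian group, let $\nu_\delta$ be the mixture of the point mass at zero, with weight $1-\delta$, and the uniform distribution, with weight $\delta\in(0,1)$. Its Fourier coefficients equal $1$ or $1-\delta$. Convolution with $\nu_\delta$ is therefore invertible, and it tends to the identity as $\delta\to0$.

\subsection{The distribution of the terminals}

Define the residuals $R_\sigma=(R^1_\sigma,R^2_\sigma,R^3_\sigma)$ by
$$
R^1=X_Z-X_C,\qquad R^2=X_w-X_Z,\qquad R^3=X_A-X_e(X_w).
$$

\begin{lemma}\label{lem.term}
For every $p\in\mcal(\Sigma)$ there is a strictly positive distribution of the terminals, with margin $p$ on $Y$, such that
\begin{enumerate}
\item[(a)] for each $\sigma$, the variables $X_T,R^1,R^2,R^3,X_e$ are mutually independent;
\item[(b)] for each $D\subseteq Y$, the family $(R_\sigma: D\subseteq T_\sigma)$ is independent of $X_D$.
\end{enumerate}
\end{lemma}

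\begin{proof}
Fix $\sigma$ and put $\mu_\sigma(r)=\nu_\delta(r^1)\nu_\delta(r^2)\nu_\delta(r^3)$ on $\ical_C\times\ical_C\times\ical_A$. Let $q_\sigma$ be the unique solution of the convolution equation
\begin{equation}\label{eq.q}
p(x_A\mid x_C)=\sum_r\mu_\sigma(r)\,q_\sigma(x_A-r^3\mid x_C+r^1+r^2).
\end{equation}
Summing over $x_A$ and inverting the remaining convolution shows that each $q_\sigma(\cdot\mid x_C)$ sums to one. As $\delta\to0$, $q_\sigma$ tends to $p(x_A\mid x_C)$, so it is strictly positive for small $\delta$. For $x\in\ical_Y$ put
$$
\rho_\sigma(r,x)=\frac{q_\sigma(x_A-r^3\mid x_C+r^1+r^2)}{p(x_A\mid x_C)},\qquad
g_\sigma(r,x)=\mu_\sigma(r)\{\rho_\sigma(r,x)-1\}.
$$
Equation \eqref{eq.q} and the hypothesis $p(x_A\mid x_T)=p(x_A\mid x_C)$ give, respectively,
\begin{equation}\label{eq.cent}
\sum_r g_\sigma(r,x)=0,\qquad E_p\{g_\sigma(r,X_Y)\mid X_{T_\sigma}\}=0 .
\end{equation}

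We now couple the residuals of all the statements by
\begin{equation}\label{eq.pi}
\pi(r_1,\dots,r_m\mid x)=\prod_\sigma\mu_\sigma(r_\sigma)+\sum_\sigma g_\sigma(r_\sigma,x)\prod_{\tau\ne\sigma}1\{r_\tau=0\}.
\end{equation}
This sums to one by \eqref{eq.cent}. To see that it is positive for small $\delta$, consider three cases. If at least two $r_\sigma$ are nonzero, only the first product remains. If all are zero, the value tends to one. If only $r_\sigma$ is nonzero, the value is
$$
\mu_\sigma(r_\sigma)\Big\{\prod_{\tau\ne\sigma}\mu_\tau(0)-1+\rho_\sigma(r_\sigma,x)\Big\},
$$
and the expression in braces has a positive limit.

Draw $X_Y$ from $p$ and the residuals from $\pi(\cdot\mid X_Y)$. For each $\sigma$, set $X_Z=X_C+R^1$ and $X_w=X_Z+R^2$. Give the function $X_e$ the value $X_A-R^3$ at the argument $X_w$. At every other argument $i\in\ical_C$, draw its value independently from $q_\sigma(\cdot\mid i)$. Every configuration of the terminals then has positive probability.

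By \eqref{eq.cent}, the margin of \eqref{eq.pi} for any subset of the statements has the same form, restricted to that subset. In particular $R_\sigma$ has conditional distribution $\mu_\sigma\rho_\sigma$. Hence
$$
\Pr(X_T=x_T,\ R_\sigma=r,\ X_e=\phi)=p(x_T)\,\mu_\sigma(r)\prod_{i\in\ical_C}q_\sigma\{\phi(i)\mid i\},
$$
which is (a). For (b), take the margin for the statements with $D\subseteq T_\sigma$ and average it given $X_D$. All the terms $g_\sigma$ vanish by \eqref{eq.cent}, and the remaining product does not depend on $X_D$.
\end{proof}

\subsection{The joint distribution}

We use the following mutually independent \emph{sources}:
\begin{itemize}
\item a vector $\xi=(\xi_v)$ indexed by the terminals, which is the value of the root;
\item a uniform variable $X_a$ for each pad $a$;
\item an \emph{error} $\varepsilon_n$ with distribution $\nu_{\delta'}$ for each node $n\ne o$ on a wire.
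\end{itemize}
For $n$ on the wire of $v$, let $W_n$ be $\xi_v$ plus all the errors on that wire up to and including $n$. Set
\begin{equation}\label{eq.x}
X_n=\begin{cases}
W_n+X_a & \text{if $n$ is a node $b^j$ or $d^j$ of a detour with pad $a$},\\
W_n+X_a-\kappa & \text{if $n$ is the node $c$ of such a detour},\\
W_n & \text{otherwise}.
\end{cases}
\end{equation}
Here $\kappa$ is a function of the key. It is $X_y$ for $\Delta^1_{\sigma y}$, it is $X_{Z_\sigma}$ for $\Delta^2_\sigma$, and it is the $y$-component of $X_{e_\sigma}(X_{w_\sigma})$ for $\Delta^3_{\sigma y}$. The definition is not circular, because keys consist of terminals and these fall under the last line.

The vector of terminals equals $\xi$ plus independent errors. Choose the distribution of $\xi$ by inverting this convolution, so that the terminals have exactly the distribution of Lemma~\ref{lem.term}. The solution has total mass one and tends to that distribution as $\delta'\to0$. We fix $\delta'$ so small that it is strictly positive.

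\begin{prop}\label{prop.H}
The distribution of $X_V$ is strictly positive and Markov for $H$.
\end{prop}

\begin{proof}
Let $X_{n-}$ denote the value of the predecessor of $n$, read as $\xi_v$ when the predecessor is the root. In a detour,
\begin{align*}
\varepsilon_{b^1}&=X_{b^1}-X_{b^1-}-X_a, & \varepsilon_c&=X_c-X_{c-}+\kappa,\\
\varepsilon_{d^1}&=X_{d^1}-X_{d^1-}-\kappa, & \varepsilon_f&=X_f-X_{f-}+X_a .
\end{align*}
For all other nodes $\varepsilon_n=X_n-X_{n-}$. Thus $X_V$ determines the sources. The two ranges have the same size, so the map from the sources to $\ical_V$ is a bijection. The probability of a cell is therefore proportional to $\Pr(\xi=x_o)\prod_n\nu_{\delta'}(\varepsilon_n)$. Each factor is positive and depends on a complete set of $H$.
\end{proof}

Two observations are needed to verify the Markov property for $G$. The first concerns the pads. In any collection of detours, we may replace the source $X_a$ by $X_{b^1}=X_a+W_{b^1}$. The new sources are again independent, and the new pads are uniform. We call this \emph{refreshing} the pads. Every gate of a refreshed detour is a function of its new pad and of the errors in that detour, so it no longer involves $\xi$. Variables outside the detour are unaffected.

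The second observation allows us to remove errors from an independence statement.

\begin{lemma}\label{lem.dec}
Let $D,F,J$ be disjoint sets of terminals. Let
$$
U=g(X_D)+h(X_J),\qquad U^\circ=g(X_D)+h(\xi_J),
$$
where $g$ is any function and $h$ is a homomorphism, both into a finite abelian group. If $U\ci(X_D,X_F)$, then $U^\circ\ci(X_D,\xi_F)$. Moreover, $(U^\circ,X_D,\xi_F)$ is independent of the pads and of the errors outside the wires of $D$.
\end{lemma}

\begin{proof}
The last assertion holds because this vector is a function of $\xi$ and of the errors on the wires of $D$. Put $M_v=X_v-\xi_v$. For characters $\chi,\psi$ and any function $k$, consider
$$
E\{\chi(U)\psi(X_F)k(X_D)\}-E\{\chi(U)\}\,E\{\psi(X_F)k(X_D)\}.
$$
It equals the same expression with $U^\circ,\xi_F$ in place of $U,X_F$, multiplied by $E\chi(h(M_J))\,E\psi(M_F)$. This factor is a power of $1-\delta'$ and so is nonzero. Characters span all functions on a finite abelian group, and the result follows.
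\end{proof}

\begin{lemma}\label{lem.five}
The following statements hold, the first four for each $\sigma$ and the last for each $D\subseteq Y$:
\begin{enumerate}
\item[(a)] $N\ci K^1K^2STZQ$;
\item[(b)] $Q\ci K^1ST$;
\item[(c)] $K^2\ci TZ$;
\item[(d)] $K^3P\ci weS'$;
\item[(e)] $\bigcup_{\sigma:\,D\subseteq T_\sigma}(K^1_\sigma\cup K^2_\sigma)\ci D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Refresh the pads of the $\Delta^3_{\sigma y}$ and of the $\Delta^1_{\tau y}$ with $\tau\ne\sigma$. The left side is then a function of $\xi_e$, pads of type 3, and errors on the wires of $e$ and $A$. The right side is a function of $(\xi_T,\xi_Z,\xi_w)$, pads of types 1 and 2, and errors on the wires of $T$, $w$ and the terminals $z_{\tau y}$. The two sides share no pad and no error. By Lemma~\ref{lem.term}(a), $X_e\ci(X_T,X_Z,X_w)$. Lemma~\ref{lem.dec} with $D$ empty gives $\xi_e\ci(\xi_T,\xi_Z,\xi_w)$, as required.

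(b) Refresh the pad of $\Delta^2_\sigma$. Then $X_Q$ is a function of this pad and of errors on the wire of $w$. The right side involves none of these.

(c) By Lemma~\ref{lem.term}(a), $R^2\ci(X_T,X_Z)$. Apply Lemma~\ref{lem.dec} with $U=R^2$, $D=T\cup Z$ and $F$ empty. By \eqref{eq.x}, $X_{K^2}$ is a function of $U^\circ=\xi_w-X_Z$, the pad of $\Delta^2_\sigma$, and errors on the wire of $w$.

(d) By Lemma~\ref{lem.term}(a), $R^3\ci(X_w,X_e,X_T)$. Lemma~\ref{lem.dec} with $D=\{w,e\}$, $F=T$ and $J=A$ gives
$$
U^\circ=\xi_A-X_e(X_w)\ \ci\ (X_w,X_e,\xi_T).
$$
Refresh the pads of all detours meeting $P$ or $S'$; none of these is a $\Delta^3_{\sigma y}$. The left side of (d) is a function of $U^\circ$ and of pads and errors on the wires of $y$ and $z_{\tau y}$ for $y\in A$. The right side is a function of $(X_w,X_e,\xi_T)$ and of pads and errors on the wires of $y$ and $z_{\tau y}$ for $y\in T$. Since $A$ and $T$ are disjoint, so are these two sets of wires.

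(e) Let $U$ collect $R^1_\sigma$ and $R^2_\sigma$ for all $\sigma$ with $D\subseteq T_\sigma$. It is a homomorphic image of the vector of terminals, and $U\ci X_D$ by Lemma~\ref{lem.term}(b). Apply Lemma~\ref{lem.dec} with $F$ empty and with $J$ the set of all terminals outside $D$. For each detour concerned, $X_c-X_a=W_c-\kappa$ differs from a component of $U^\circ$ only by errors on the wires of $J$. So the left side of (e) is a function of $U^\circ$, these errors and the pads.
\end{proof}

\begin{prop}\label{prop.G}
The distribution of $X_V$ is Markov for $G$.
\end{prop}

\begin{proof}
Let $F$ and $D$ be disjoint nonempty sets with no edge of $G$ between them. No node occurs both in a left-hand and in a right-hand set of \eqref{eq.g1} and \eqref{eq.g2}. We may therefore assume that $F$ consists of left-hand nodes and $D$ of right-hand nodes.

The nodes in a pair \eqref{eq.g2} occur in no other pair. If one of them is involved, $F\ci D$ follows from Lemma~\ref{lem.five}(d). If $D\subseteq Y$, then $F$ lies in the union in Lemma~\ref{lem.five}(e), and again $F\ci D$.

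In the remaining case $D$ meets $Z_\sigma\cup N_\sigma\cup Q_\sigma$ for some $\sigma$. For this $\sigma$ we have $F\subseteq K^1\cup K^2\cup S$, and consequently $D\subseteq T\cup Z\cup N\cup Q$. By Lemma~\ref{lem.five}(a), $N$ is independent of all the other nodes involved, so it suffices to treat $D'=D\setminus N$.

If $D'$ meets $Z$, then $F\subseteq K^2$ and so $D'\subseteq T\cup Z$; now Lemma~\ref{lem.five}(c) applies. Otherwise $D'\subseteq T\cup Q$. If it meets $Q$, then $F\subseteq K^1\cup S$, and Lemma~\ref{lem.five}(b) allows us to remove $Q$ as well. What remains is empty or a subset of $Y$, a case already settled.
\end{proof}

Propositions~\ref{prop.H} and~\ref{prop.G} show that every $p\in\mcal(\Sigma)$ is the margin of an element of $\mcal(G,H)$. Conversely, every such margin is positive and satisfies $\Sigma$ by Proposition~\ref{prop.sound}. This proves Theorem~\ref{th.rep}.

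\section{Independencies implied by two graphs}\label{sec.und}

We now show that nothing like a separation criterion exists for a pair of graphs.

\begin{theorem}\label{th.und}
No algorithm decides, given a bi-directed graph $G$, an undirected graph $H$ and two nodes $i,j$, whether $i\ci j$ holds throughout $\mcal(G,H)$ for every table. The same is true if the strictly positive discrete distributions are replaced by any larger class of distributions.
\end{theorem}

Theorem~\ref{th.rep} reduces this to a question about lists of statements. The undecidability proofs cited in the Introduction use tables with zeros, so we give a direct argument for the lists we need. It uses the encoding of machines by \citet{post47} and an expansion of the kind introduced by \citet{bah61}. The use of a halting computation to obtain a finite counterexample is familiar from word problems; see \citet{gl84}.

A \emph{two-stack system} has disjoint finite alphabets $L$ and $L'$, initial letters $\ell\in L$ and $\ell'\in L'$, a set of \emph{final pairs} in $L\times L'$, and a set of \emph{rules} $(u,v,w)$. In a rule, $u$ and $v$ are distinct letters of one alphabet and $w$ belongs to the other. We require that $(u,v)$ and $(v,u)$ do not both begin a rule.

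A \emph{configuration} is a pair of nonempty words, one over each alphabet, whose last letters are its \emph{tops}. When the tops are $u$ and $w$, the rule $(u,v,w)$ allows $v$ to be appended after $u$. A \emph{move} is such a step or its inverse. Let $\kcal$ be the set of configurations reachable from $(\ell,\ell')$. With the system we associate the list $\Sigma$ on $Y=L\cup L'$ consisting of $u\ci w\mid v$ for every rule and $y\ci y'$ for every final pair.

\begin{lemma}\label{lem.stack}
If the tops of some configuration in $\kcal$ form a final pair, then $\Sigma$ implies $\ell\ci\ell'$ on any state space. If $\kcal$ is finite and has no such configuration, then some strictly positive discrete distribution satisfies $\Sigma$ but not $\ell\ci\ell'$.
\end{lemma}

\begin{proof}
Let $\varphi_\ell$ and $\varphi_{\ell'}$ be bounded functions of $X_\ell$ and $X_{\ell'}$ with mean zero. For longer words define $\varphi_{\alpha v}=E(\varphi_\alpha\mid X_v)$. If $\alpha$ and $\beta$ end in $u$ and $w$, then $u\ci w\mid v$ gives $E(\varphi_\alpha\varphi_\beta)=E(\varphi_{\alpha v}\varphi_\beta)$. So this expectation is constant on $\kcal$. It vanishes when the tops form a final pair, which proves the first assertion.

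For the second, let $s$ be the greatest length of a word occurring in $\kcal$. Let $X_y$ be a vector of signs $x_\alpha=\pm1$, indexed by the words of length at most $s$ over the alphabet of $y$ that end in $y$. For $\gamma>0$, define
$$
k_{uv}=\gamma\sum_{\alpha}x_\alpha x_{\alpha v},\qquad
k_{yy'}=k_{y'y}=\sum_{(\alpha,\beta)}\gamma^{\,2s+1-|\alpha|-|\beta|}\,x_\alpha x_\beta .
$$
The first formula is for pairs $(u,v)$ that begin a rule, and its sum is over the words $\alpha$ ending in $u$ with $|\alpha|<s$. The second is for $(y,y')\in L\times L'$, and its sum is over the configurations in $\kcal$ with these tops.

Let $(u,v,w)$ be a rule. Since $\kcal$ is closed under this rule and its inverse, the uniform average of $k_{uv}k_{vw}$ over $X_v$ equals $k_{uw}$. Hence $k_{uv}k_{vw}-k_{uw}$ averages to zero over each of its three variables. Take the following density with respect to the uniform distribution:
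$$
1+\sum_{(u,v)}k_{uv}+\sum_{(y,y')}k_{yy'}+\sum_{(u,v,w)}(k_{uv}k_{vw}-k_{uw}).
$$
It is strictly positive for small $\gamma$. A margin retains exactly the terms whose variables it contains, and different rules involve different sets of three letters. The margin for a rule is therefore $(1+k_{uv})(1+k_{vw})$, which gives $u\ci w\mid v$. The margin for a final pair is $1$. Finally, $E(x_\ell x_{\ell'})=\gamma^{2s-1}$, while both signs have mean zero.
\end{proof}

\begin{lemma}\label{lem.tm}
From a deterministic Turing machine started on a blank tape one can compute a two-stack system with the following properties. If the machine accepts, the first hypothesis of Lemma~\ref{lem.stack} holds. If it halts and rejects, the second holds.
\end{lemma}

\begin{proof}
Describe the machine by words over an alphabet $\Gamma$, with end markers $\triangleright,\triangleleft$, blank $\square$, and the state written before the scanned symbol. The initial description is $\omega={\triangleright}q_0\square{\triangleleft}$. A transition moving right gives the relations $qab=a'q'b$ and $qa{\triangleleft}=a'q'\square{\triangleleft}$, where $b$ ranges over the tape symbols. A transition moving left gives $bqa=q'ba'$ and ${\triangleright}qa={\triangleright}q'\square a'$. Write $\lambda\approx\lambda'$ if two words are equal or are the two sides of a relation.

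Applied to a description, a relation performs one step forwards or backwards. Suppose the machine rejects. By determinism, every word equivalent to $\omega$ is a description whose run ends in the same rejecting description. Steps never shorten a description. So there are finitely many such words, and none contains the accepting state.

A \emph{control} is a function from $\mathbb Z_3$ to the words over $\Gamma$ of length at most four, including the empty word. Each of $L,L'$ consists of its initial letter, at \emph{level} $0$, and of one copy at each level in $\mathbb Z_3$ of every symbol of $\Gamma$ and of every control. For a letter $v$, let $\bar v$ be its symbol in $\Gamma$, or the empty word if it has none. The \emph{buffer} $[y,y']$ of a pair in $L\times L'$ is
\begin{itemize}
\item the value of $y'$ at the level of $y$, if $y'$ is a control;
\item the value of $y$ at the level of $y'$, if only $y$ is a control;
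\item $\omega$, if $(y,y')=(\ell,\ell')$.
\end{itemize}
It is undefined otherwise. The triple $(u,v,w)$ is a rule if $u$ is not a control, $v$ is not initial, the level of $v$ is that of $u$ plus $|\bar v|$, and
$$
[u,w]\approx\bar v\,[v,w]\quad\text{when } w\in L',\qquad
[w,u]\approx[w,v]\,\bar v\quad\text{when } w\in L,
$$
with both buffers defined. The conditions on levels and controls exclude $u=v$ and opposite pairs. A pair is final if both letters are controls constantly equal to the accepting state.

To a configuration $(\alpha,\beta)$ assign the word formed by $\bar\alpha$, the buffer of the tops, and $\bar\beta$ reversed. A move changes this word by at most one relation. Also, controls occur only as tops and initial letters only at the bottom. If the machine rejects, it follows that $\kcal$ is finite and has no final pair of tops.

Suppose now that it accepts. Say that a configuration has type $(\lambda_1,\lambda,\lambda_2)$ if it has exactly one control, which is a top, its buffer is $\lambda$, and its stacks spell $\lambda_1$ and the reverse of $\lambda_2$ above the initial letters, with the levels prescribed by the rules.

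Let $\lambda\approx\lambda'$. Take configurations of types $(\lambda_1,\lambda,\lambda_2)$ and $(\lambda_1,\lambda',\lambda_2)$ whose controls are on opposite stacks. Each is one move from the configuration that has both controls. Passing through a constant control if necessary, we see that all configurations of these two types are connected. Next, suppose $|a\lambda|\le4$, and take a control in $L'$ with values $a\lambda$ at level $|\lambda_1|$ and $\lambda$ at the next level. It connects the types $(\lambda_1,a\lambda,\lambda_2)$ and $(\lambda_1a,\lambda,\lambda_2)$. Symbols pass between the buffer and the other stack in the same way.

Thus the buffer can be placed over any subword of length at most four, and any relation can be applied there. The initial configuration is one move from the type with buffer $\omega$ and with $\lambda_1,\lambda_2$ empty. So we can follow the run, place the buffer over the accepting state, and install the two constant controls that form a final pair.
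\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.und}]
Given a machine, form the system of Lemma~\ref{lem.tm}, its list $\Sigma$, and the graphs of Theorem~\ref{th.rep}. If the machine accepts, every distribution Markov for both graphs satisfies $\ell\ci\ell'$. If it rejects, the distribution of Lemma~\ref{lem.stack} extends to an element of $\mcal(G,H)$ that violates $\ell\ci\ell'$. A decision procedure for any of the stated classes would separate the accepting machines from the rejecting ones. These two sets are recursively inseparable \citep[Chapter~7]{rog67}.
\end{proof}

For a fixed table, the existence of a counterexample is a question about real polynomial equations and inequalities, and so it is decidable \citep{tar51}. Theorem~\ref{th.und} therefore has two further consequences. The number of levels needed for a counterexample has no computable bound in terms of $|V|$. Also, the invalid implications can be enumerated, so the valid ones cannot. Hence no effective system of inference rules yields exactly the independencies that hold in $\mcal(G,H)$ for all tables.

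\section{Discussion}\label{sec.dis}

Each half of \eqref{eq.zero} defines a smooth model whose independencies can be read from a graph. Theorem~\ref{th.rep} shows that the two halves together, with some variables unobserved, are as expressive as conditional independence itself. They represent directed acyclic graph models, the four types of discrete chain graph model of \citet{drt09}, and all intersections of these. They also represent pairwise independence without mutual independence, which \citet{lmb09} give as a structure beyond the reach of a bi-directed graph. Since a margin of a margin is again a margin, the versions of all these models with discrete latent variables and a positive joint table are covered as well.

Positivity is the harder case of the theorem. If $p$ has zeros and satisfies $\Sigma$, take all residuals and errors equal to zero, and let $q_\sigma$ be any version of $p(x_A\mid x_C)$. The same argument then gives an extension of $p$, with zeros, that is Markov for the same two graphs.

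The auxiliary variables have many levels, and we do not propose the construction as a method of fitting. Theorem~\ref{th.und} likewise concerns all numbers of levels at once, and it does not prevent the analysis of a given table. It does show that a complete graphical criterion for combined models requires restrictions on the graphs. Two natural cases that our construction does not settle are those in which $H$ is decomposable and in which $G$ and $H$ have the same skeleton.

\end{document}
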